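# A STABLE APPROACH TO CONDITIONING

Claude

*Autonomous unpublished manuscript*

### Stalnaker's Thesis for atomless probabilities, with Lipschitz dependence on the measure and on the antecedent

## ABSTRACT

Goodman sought conditional objects $(a|b)$ which carry the probability $p(a|b)$, can be combined and iterated, and do not depend on $p$. If these objects are to be ordinary events, two obstacles arise. By Lewis' theorem they must change when the probability is updated. By Stalnaker's theorem they cannot always obey the chaining rule. This paper determines how small both effects can be made.

On an uncountable standard Borel space, we assign a conditional operation to every atomless probability. It satisfies Stalnaker's Thesis for all antecedents of positive probability, at every depth of nesting. It is Lipschitz jointly in the antecedent and in the measure, for total variation, with a constant of order one over the probability of the antecedent. The constants for the antecedent are optimal. For measures dominated by a fixed prior, so is the constant for the measure. The main tool is a family of transport maps which is Lipschitz in both source and target. Applications include sharp bounds for Bayesian updating and a stable, measure-free iteration of the product space conditional.

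## 1. INTRODUCTION

This paper takes up a problem left by Goodman [1]. There, the inference rules of a knowledge-based system are represented by conditional objects, namely the cosets $\{x : xb=ab\}$ of a boolean algebra. Cosets are not events, and higher order conditioning leads out of their class. Both difficulties disappear if one event $(a|b)$ is picked from each coset so that

$$Q((a|b))=Q(a|b)=Q(ab)/Q(b)\qquad\text{whenever } Q(b)>0. \tag{1.1}$$

This identity is *Stalnaker's Thesis*. As in [1], we write $ab$, $a\vee b$, $a'$ and $a+b$ for intersection, union, complement and symmetric difference.

The Thesis has a price. Lewis [2] showed that, outside trivial cases, no one choice of events serves both a probability and all of its updates. Stalnaker [3] showed, in effect, that even for one nontrivial probability the Thesis conflicts with the chaining rule of [1],

$$(a|bc)\,(b|c)=(ab|c), \tag{1.2}$$

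once conditionals may occur in antecedents.

The accepted remedy, due to van Fraassen [4] and developed by Bacon [5], is to abandon (1.2) and to let the event $(a|b)_Q$ depend on $Q$. Lewis objected that people with different beliefs would then be speaking of different propositions. Likewise, a slight revision of a knowledge base might wholly change the meaning of its rules. Three questions follow:

> Can nearly equal probabilities have nearly equal conditionals?
> Can nearly equal antecedents have nearly equal conditionals, at every depth?
> What are the best possible rates?

We answer them on any uncountable standard Borel space. We construct conditionals satisfying (1.1) such that, for all atomless $Q,R$ and all events $a,b,c$ with $Q(b),R(c)>0$,

$$Q\big((a|b)_Q+(a|c)_R\big)\le Q(b+c)+\frac{Q(b+c)+7\,\|Q-R\|}{Q(b)}. \tag{1.3}$$

Here $\|Q-R\|=2\sup_a|Q(a)-R(a)|$. In fact, one exceptional set of this size serves for all consequents $a$ at once. For measures dominated by a fixed prior, 7 can be replaced by 1, and the bound on the exceptional set is then optimal.

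Section 2 motivates and states the main results. Section 3 gives the construction. Section 4 treats updating, compound expressions and a measure-free version.

## 2. AN EXAMPLE

Let $X$ be an uncountable standard Borel space. Events are its Borel sets. For a probability $Q$ and an event $b$ with $Q(b)>0$, a *selection* is a Borel map $r=r_{Q,b}:X\to b$ which fixes each point of $b$ and carries $Q$ to $Q(\cdot|b)$. Put

$$(a|b)_Q=r_{Q,b}^{-1}(a).$$

The map $a\mapsto(a|b)_Q$ preserves complements and countable unions. Also $(b|b)_Q=X$, $(a|b)_Q\,b=ab$, and (1.1) holds. Since $(a|b)_Q$ is an event, it may be used in further conditionals. Subtracting $Q(ab)$ from (1.1) gives

$$Q\big(b'\,(a|b)_Q\big)=Q(b')\,Q(a|b). \tag{2.1}$$

If $0<Q(\{x\})<1$, then (2.1) with $b=\{x\}'$ forces $Q(\cdot|b)$ to be a point mass. Thus, apart from measures on at most two points, only atomless measures can have selections for all $b$.

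Consider now a medical system with an atomless $Q$ and any selections whatever. Let $b$ mean that a drug is given, and $a\subseteq b$ that a reaction follows. Suppose $Q(a)>0$ and $Q(b)<1$. By (2.1), the untreated patients who would react if treated form an event $b'(a|b)_Q$ of positive probability. Let $e$ be a small part of it. We make two revisions.

**1. Widen the antecedent to $c=b\vee e$.** On $e$, the event $(a|b)_Q$ is true and $(a|c)_Q$ is false. Yet their probabilities differ by at most $Q(a)Q(e)/Q(b)^2$. The loss must be made up elsewhere:

$$Q\big((a|c)_Q\,(a|b)_Q'\big)\ge\Big(1-\frac{Q(a)}{Q(b)^2}\Big)Q(e). \tag{2.2}$$

Chaining would make the left side zero. This is a quantitative form of Stalnaker's argument.

**2. Learn that $e$ is false.** Put $R=Q(\cdot|e')$, so that $R(a|b)=Q(a|b)$. Within $e'$, the event $(a|b)_R$ has $Q$-measure $Q(a|b)Q(e')$, while $(a|b)_Q$ has $Q$-measure $Q(a|b)-Q(e)$. Hence

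$$Q\big((a|b)_Q+(a|b)_R\big)\ge\big(1-Q(a|b)\big)Q(e). \tag{2.3}$$

This is a quantitative form of Lewis' obstacle.

Take $Q(b)=0.5$, $Q(a|b)=0.01$ and $Q(e)=0.001$. The two lower bounds are $0.00098$ and $0.00099$. Selections obtained by independent sampling would differ on about half of the space, however small $e$ is. With the selections constructed below, the left sides of (2.2) and (2.3) are both at most $0.001$ (Theorems 2.1 and 4.1).

### Theorem 2.1 Existence of Stable Conditionals.

*Let $\mathcal C$ and $K$ be given by either of the following:*

*(A) $\mathcal C$ consists of the probabilities absolutely continuous with respect to a fixed atomless probability $P$ on $X$, and $K=1$.*

*(B) $\mathcal C$ consists of all atomless probabilities on $X$, and $K=7$.*

*There are selections $r_{Q,b}$, for all $Q\in\mathcal C$ and all $b$ with $Q(b)>0$, such that*

$$Q(r_{Q,b}\ne r_{R,c})\le Q(b+c)+\frac{Q(b+c)+K\|Q-R\|}{Q(b)}, \tag{2.4}$$

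$$Q\big(r_{Q,b}\in c,\ r_{Q,c}\in b,\ r_{Q,b}\ne r_{Q,c}\big)\le Q(b+c), \tag{2.5}$$

*whenever the selections named are defined.*

The proof is given in Section 3. Inequality (2.4) implies (1.3). By (2.5), if $Q(bc)>0$, chaining (1.2) holds for all $a$ outside one set of probability at most $Q(b'c)$.

### Theorem 2.2 Optimality.

*Let selections be chosen in any manner for the class (A).*

*(i) Let $0<Q(b)<1$ and $\lambda<1$. There are $a\subseteq b\subseteq c$, with $\delta=Q(b+c)$ positive and arbitrarily small, such that*

$$Q\big((a|c)_Q+(a|b)_Q(b|c)_Q\big)\ge\lambda\delta,\qquad Q(r_{Q,c}\ne r_{Q,b})\ge\lambda\delta+\delta/Q(c).$$

*(ii) Inequality (2.4) cannot hold with $K<1$, even for $b=c$.*

*(iii) If $Q(b)\ge Q(c)>0$, then $Q(r_{Q,b}\ne r_{Q,c})\ge Q(b+c)/(2Q(b))$. So for $R=Q$, (2.4) is within a factor 4 of the best value for every such pair.*

**Proof.** (i) In (2.2), take $Q(a)$ and $Q(e)$ small. This gives the first inequality. The two selections also differ on $\{r_{Q,c}\in e\}$, which has probability $\delta/Q(c)$ and is disjoint from $(a|c)_Q$.

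(ii) We use the example of [10, Proposition 6]. Take $P(b)=\beta\in(0,1)$ and cut $b$ into $n+1$ cells of equal probability. Let $Q_i$ agree with $P$ on $b'$, vanish on cell $i$, and equal $\frac{n+1}{n}P$ on the other cells. Then $\|Q_i-Q_j\|=2\beta/n$ for $i\ne j$.

For almost every $x\in b'$, the point $r_{Q_i,b}(x)$ avoids cell $i$. So these $n+1$ points are not all equal, and at least $n$ of the $n(n+1)/2$ pairs differ. Some pair therefore differs on a subset of $b'$ of probability at least $2(1-\beta)/(n+1)$. Thus $K\ge(1-\beta)n/(n+1)$. Let $\beta\to0$ and $n\to\infty$.

(iii) The selections differ whenever $r_{Q,b}\in bc'$, and $Q(bc')\ge Q(b+c)/2$. □

Van Fraassen [4] first obtained the Thesis at all depths for a given probability. Bacon [5] did so for evidence-dependent conditionals, and Dambreville [6] in a measure-free extension of any boolean algebra. Hall [7] showed, under mild assumptions, that distinct probabilities sharing a conditional must be orthogonal. Van Fraassen's sequence models, which reappear as the product space algebra of Goodman and Nguyen [8], retain chaining but restrict the Thesis; see Dorr and Mandelkern [9]. To our knowledge, none of these works gives a modulus of continuity valid for all nested antecedents, in either the antecedent or the measure.

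Mathematically, the closest work is that of Angel and Spinka [10] on coupling many laws at once. They produce varying targets from one fixed Poisson source. Here the source varies too, since a selection must manufacture $Q(\cdot|b)$ out of the arbitrary event $b'$, with no outside randomness. Their Coupling I is the case $f=1$ of the construction below. Our adjustment of it is related to random changes of scale for point processes [11] and to allocation by quotas [12]. In a discrete one-to-one analogue, memoryless worker–task assignment, no bounded switching cost is possible [13].

## 3. BASIC PROPERTIES OF STABLE CONDITIONALS

Let $(S,\nu)$ be a standard Borel probability space. A point $z=(s,t,v)$ of $(0,\infty)\times S\times(0,\infty)$ has *time* $s$, *mark* $t$ and *height* $v$. Let $\mathbf N$ be the standard Borel space of counting measures which are finite on each set $\{s\le n,\ v\le n\}$.

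Let $\Pi$ be the law on $\mathbf N$ of the Poisson process $\omega$ with intensity $dz=ds\,\nu(dt)\,dv$. It is atomless, and almost surely the points of $\omega$ have distinct times. Expectation under $\Pi$ is written $\mathbb E$, and norms of functions are $L^1$ norms.

Write $\omega_{<s}$ and $\omega_{>s}$ for the parts of $\omega$ before and after time $s$. For Borel $f\ge0$ on $\mathbf N$, define

$$m_f(\omega,z)=\int f(\omega_{<s}+\delta_z+\eta_{>s})\,\Pi(d\eta).$$

Call a measurable $h\ge0$ *predictable* if $h(\omega,z)=h(\omega_{<s},z)$. The Mecke equation [14, Theorem 4.1] states that $\mathbb E\sum_{z\in\omega}F(\omega,z)=\int\mathbb E F(\omega+\delta_z,z)\,dz$ for measurable $F\ge0$. Since $\omega_{<s}$ and $\omega_{>s}$ are independent, it gives, for predictable $h$,

$$\mathbb E\Big[f\sum_{z\in\omega}h(\omega,z)\Big]=\mathbb E\int h\,m_f\,dz. \tag{3.1}$$

Now let $f\ge0$ be integrable on $\mathbf N$, and let $g\ge0$ be integrable on $S$ with $\|g\|>0$. Both are taken Borel and finite valued. Call $z=(s,t,v)$ *admissible* for $(f,g)$ if

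$$\int_0^v m_f(\omega,s,t,u)\,du<g(t). \tag{3.2}$$

This condition is predictable. Let $Z_{f,g}(\omega)$ be the earliest admissible point of $\omega$, when there is an earliest one.

### Theorem 3.1 Stable Transport.

*The point $Z=Z_{f,g}$ exists almost surely on $\{f>0\}$, and for Borel $B\subseteq S$,*

$$\mathbb E[f;\ Z\text{ exists and has mark in }B]=\frac{\|f\|}{\|g\|}\int_B g\,d\nu. \tag{3.3}$$

*Let $(\tilde f,\tilde g)$ be a second such pair, and let $G$ be the event that $Z_{f,g}$ and $Z_{\tilde f,\tilde g}$ both exist and coincide. Then*

$$\mathbb E[\max(f,\tilde f);\,G']\le\|f-\tilde f\|+\frac{\|f\|}{\|g\|}\,\|g-\tilde g\|. \tag{3.4}$$

**Proof and remarks.** Rule (3.2) accepts heights from the bottom up, until mark $t$ receives $f$-mass at rate $g(t)$. Any mass which influences the cutoff lies below it, and so is selected at that moment. A change in $f$ is therefore charged only once. We make this precise in four steps.

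*Step 1. The cutoff.* Let $h$ indicate that $v\le n$ and that $\omega_{<s}$ has at most $k$ points of height at most $n$. Then $\sum_{z\in\omega}h\le k+1$ almost surely, so both sides of (3.1) are finite. As $n,k$ are arbitrary, for almost every $(\omega,s,t)$ the integral in (3.2) is finite and continuous in $v$.

The admissible heights form an initial interval. Let $\tau=\tau(\omega,s,t)\in[0,\infty]$ be its length. By continuity, almost everywhere,

$$\int_0^\tau m_f\,dv\le g(t),\qquad\text{with equality if }\tau<\infty. \tag{3.5}$$

*Step 2. The law of the mark.* Let $T$ be the infimum of the times of admissible points of $\omega$. The condition $s\le T$ says that no admissible point precedes $s$, so it is predictable. A point of $\omega$ equals $Z$ exactly when it is admissible and has time $s\le T$. Thus (3.1) gives, for any Borel $\phi\ge0$,

$$\mathbb E[\phi;\ Z\text{ exists and has mark in }B]=\mathbb E\int_0^T\!\!\int_B\int_0^\tau m_\phi\,dv\,\nu(dt)\,ds. \tag{3.6}$$

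For $\phi=1$ we have $m_\phi=1$, and the left side is at most 1. Hence $\tau<\infty$ almost everywhere on $\{s\le T\}$. Taking $\phi=f$ and using (3.5),

$$\mathbb E[f;\ Z\text{ exists and has mark in }B]=\mathbb E[T]\int_Bg\,d\nu. \tag{3.7}$$

*Step 3. Existence.* Let $T_n$ be the first time of an admissible point of height at most $n$. It is attained whenever finite, and $T_n\downarrow T$. As in (3.6),

$$\mathbb E[\phi;\,T_n<\infty]=\mathbb E\int_0^{T_n}\!\!\int_S\int_0^{\min(\tau,n)} m_\phi\,dv\,\nu(dt)\,ds. \tag{3.8}$$

Take $n=1$ and $\phi=1+f$. The inner integral is at least 1 if $\tau\ge1$, and at least $g(t)$ otherwise. Therefore

$$\mathbb E[T_1]\int\min(g,1)\,d\nu\le1+\|f\|.$$

So $T_1$ is integrable, and every $T_n$ is almost surely finite. Now (3.8) with $\phi=f$ gives $\|f\|\le\mathbb E[T_n]\,\|g\|$. By dominated convergence and (3.7),

$$\|f\|\le\mathbb E[T]\,\|g\|=\mathbb E[f;\ Z\text{ exists}]\le\|f\|.$$

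This proves existence and shows that $\mathbb E[T]=\|f\|/\|g\|$. Hence (3.3) holds.

*Step 4. Comparison.* Use tildes for the second pair, and put $U=\min(T,\tilde T)$. Where $\min(f,\tilde f)>0$, both points almost surely exist, and off $G$ their times differ.

If $Z$ exists and $T<\tilde T$, then $Z$ has time at most $U$ and is admissible for the first pair only. We bound the $f$-measure of this case by (3.1), and the $\tilde f$-measure of the opposite case likewise. This gives

$$\mathbb E[\min(f,\tilde f);G']\le\mathbb E\int_0^U\!\!\int_S\Big(1_{\tilde\tau<\tau}\int_{\tilde\tau}^{\tau}m_f\,dv+1_{\tau<\tilde\tau}\int_{\tau}^{\tilde\tau}m_{\tilde f}\,dv\Big)\nu(dt)\,ds.$$

If $\tilde\tau<\tau$, then $\tilde\tau$ is finite, and (3.5) yields

$$\int_{\tilde\tau}^{\tau}m_f\,dv\le g-\tilde g+\int_0^{\tilde\tau}(m_{\tilde f}-m_f)\,dv\le|g-\tilde g|+\int_0^{\min(\tau,\tilde\tau)}m_{|f-\tilde f|}\,dv.$$

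The case $\tau<\tilde\tau$ has the same bound, and the two cases are exclusive. A point of $\omega$ which has time at most $U$ and is admissible for both pairs is $Z=\tilde Z$. So one more use of (3.1) gives

$$\mathbb E[\min(f,\tilde f);G']\le\mathbb E[U]\,\|g-\tilde g\|+\mathbb E[\,|f-\tilde f|;G].$$

Add $\mathbb E[\,|f-\tilde f|;G']$ to both sides and use $\mathbb E[U]\le\|f\|/\|g\|$. This is (3.4). □

In case (B) there is no common dominating measure, so we first decompose. By Zorn's lemma, choose a maximal family $(P_\alpha)$ of pairwise singular atomless probabilities on $X$. There are only continuum many Borel probabilities, so we may take the indices to be distinct sequences $\alpha\in\{0,1\}^{\mathbb N}$.

Let $Q_\alpha$ be the part of $Q$ absolutely continuous with respect to $P_\alpha$. Only countably many are nonzero. The remainder $Q-\sum Q_\alpha$ is atomless and singular to every $P_\alpha$, so it vanishes by maximality. Thus

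$$Q=\sum_\alpha Q_\alpha,\qquad\|Q-R\|=\sum_\alpha\|Q_\alpha-R_\alpha\|. \tag{3.9}$$

In case (A), the family consists of $P$ alone.

The next lemma represents all targets on one mark space. Its use of binary prefixes is reminiscent of the Lipschitz lifting of Aharoni and Lindenstrauss [15].

### Lemma 1.

*There is a standard Borel probability space $(S,\nu)$ with the following property. Each $Q\in\mathcal C$ has a probability density $g_Q$ on $S$ and a Borel map $D_Q:S\to X$ carrying $g_Q\nu$ to $Q$, and for $B=\{D_Q\ne D_R\}$,*

$$\int_{B'}|g_Q-g_R|\,d\nu+\int_B(2g_Q+g_R)\,d\nu\le K\|Q-R\|. \tag{3.10}$$

**Proof.** In case (A), take $(S,\nu)=(X,P)$, $g_Q=dQ/dP$, and $D_Q$ the identity.

In case (B), let $S$ consist of triples $(w,y,u)$, where $w$ is a finite binary word and $y,u\in(0,1)$. Give it counting measure times Lebesgue measure. This can afterwards be replaced by an equivalent probability, with the densities rescaled, without affecting (3.10).

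For a finite $L\subseteq\{0,1\}^{\mathbb N}$, the *name* of $\alpha\in L$ is its shortest prefix which is not a prefix of another member of $L$. No name is a prefix of another name. Adding a sequence $\gamma$ to $L$ renames only members whose names are prefixes of $\gamma$, so it renames at most one. Passing through $L\cap\tilde L$, we see that at most $|L\triangle\tilde L|$ common members have different names in $L$ and $\tilde L$.

Put $q_\alpha=Q_\alpha(X)$ and $L_y=\{\alpha:q_\alpha>y\}$, a finite set. Fix Borel maps $\iota_\alpha:(0,1)\to X$ carrying Lebesgue measure to $P_\alpha$. If $w$ names $\alpha$ in $L_y$, set

$$D_Q(w,y,u)=\iota_\alpha(u),\qquad g_Q(w,y,u)=\frac1{q_\alpha}\frac{dQ_\alpha}{dP_\alpha}(\iota_\alpha(u)).$$

Elsewhere let $g_Q=0$ and let $D_Q$ be constant. The image measure is $\sum_\alpha\int_0^{q_\alpha}(Q_\alpha/q_\alpha)\,dy=Q$.

Use tildes for $R$, and fix $y$. Call $\alpha$ *steady* if it lies in both $L_y$ and $\tilde L_y$ with the same name. At that name $D_Q=D_R$, and the integral over $u$ in (3.10) is $\|Q_\alpha/q_\alpha-R_\alpha/\tilde q_\alpha\|$.

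At all other words, bound the integrand by $2g_Q+g_R$. Each unsteady member of $L_y$ then contributes 2, and each unsteady member of $\tilde L_y$ contributes 1. Their total is at most $2|L_y\triangle\tilde L_y|+3|L_y\triangle\tilde L_y|$.

Finally integrate over $y$. We have

$$\int_0^1|L_y\triangle\tilde L_y|\,dy=\sum_\alpha|q_\alpha-\tilde q_\alpha|\le\|Q-R\|.$$

Each $\alpha$ is steady on a set of length at most $q_\alpha$, and if it is ever steady,

$$q_\alpha\Big\|\frac{Q_\alpha}{q_\alpha}-\frac{R_\alpha}{\tilde q_\alpha}\Big\|\le\|Q_\alpha-R_\alpha\|+|q_\alpha-\tilde q_\alpha|\le2\|Q_\alpha-R_\alpha\|.$$

By (3.9), the left side of (3.10) is at most $(5+2)\|Q-R\|$. □

**Proof of Theorem 2.1.** Form $(\mathbf N,\Pi)$ over the space of Lemma 1. Any two atomless standard Borel probability spaces are Borel isomorphic as measure spaces [16, Theorem 17.41]. Fix such isomorphisms $\chi_\alpha:(X,P_\alpha)\to(\mathbf N,\Pi)$. For each $Q$, choose disjoint events $X_\alpha^Q$ with $P_\alpha(X^Q_\alpha)=1$, for the countably many $\alpha$ with $Q_\alpha\ne0$. Given $b$, put

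$$f_\alpha=\Big(1_{b'}\frac{dQ_\alpha}{dP_\alpha}\Big)\circ\chi_\alpha^{-1},\qquad g=g_Q\,1_{\{D_Q\in b\}}.$$

Then $\sum\|f_\alpha\|=Q(b')$ and $\|g\|=Q(b)$.

Define $r_{Q,b}(x)=x$ on $b$. For $x\in b'X_\alpha^Q$, define $r_{Q,b}(x)=D_Q(t)$, where $t$ is the mark of $Z_{f_\alpha,g}(\chi_\alpha x)$. This lies in $b$, because admissibility requires $g(t)>0$. Send the remaining $Q$-null set to a fixed point of $b$. By (3.3),

$$Q(r_{Q,b}\in a)=Q(ab)+Q(b')Q(a|b)=Q(a|b),$$

so this is a selection.

Let $\tilde f_\alpha,\tilde g$ be the data for $(R,c)$, and let $B=\{D_Q\ne D_R\}$. Suppose $Q_\alpha$ and $R_\alpha$ are both nonzero. At $Q_\alpha$-almost every point of $b'c'$, the selections agree provided that the two Poisson points coincide and their mark is outside $B$. By (3.3) and (3.4), the $Q_\alpha$-measure of disagreement within $b'c'$ is at most

$$\|f_\alpha-\tilde f_\alpha\|+\frac{\|f_\alpha\|}{Q(b)}\Big(\|g-\tilde g\|+\int_Bg\,d\nu\Big). \tag{3.11}$$

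The same bound is trivial if $Q_\alpha$ or $R_\alpha$ is zero.

Off $B$, we have $|g-\tilde g|\le g_Q1_{\{D_Q\in b+c\}}+|g_Q-g_R|$. On $B$, we have $|g-\tilde g|+g\le2g_Q+g_R$. By Lemma 1, the expression in parentheses in (3.11) is at most $Q(b+c)+K\|Q-R\|$. Also

$$\sum_\alpha\|f_\alpha-\tilde f_\alpha\|=\|1_{b'}Q-1_{c'}R\|\le Q(b+c)+\|Q-R\|.$$

Sum (3.11) over $\alpha$, use $1+Q(b')/Q(b)=1/Q(b)$, and add $Q(b+c)$ for the points of $b+c$. The selections agree on $bc$, so this proves (2.4).

For (2.5), take $R=Q$. The event in question lies in $b'c'$, and it is null if $Q(bc)=0$. Otherwise put $g_0=g_Q1_{\{D_Q\in bc\}}$. The points admissible for $(f_\alpha,g_0)$ are exactly those admissible for $(f_\alpha,g)$ whose mark $t$ has $D_Q(t)\in c$.

Hence, almost everywhere on the event, $r_{Q,b}$ is read from $Z_{f_\alpha,g_0}$. Likewise $r_{Q,c}$ is read from $Z_{\tilde f_\alpha,g_0}$. The two targets are now equal, so (3.4) bounds the probability by $\sum\|f_\alpha-\tilde f_\alpha\|=Q(b+c)$. □

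We do not claim that the constant 7 is optimal.

## 4. ADDITIONAL PROPERTIES OF STABLE CONDITIONALS

Consider first Bayesian updating, the setting of Lewis' theorem.

### Theorem 4.1

*In case (A), let $R=Q(\cdot|d)$, where $Q(bd)>0$. The selections constructed above satisfy*

$$Q(r_{Q,b}\ne r_{R,b})\le Q(b'd')+Q(b')\,Q(d'|b). \tag{4.1}$$

*No choice of selections allows either term to be multiplied by a constant less than 1.*

**Proof.** Rule (3.2) is unchanged when $f$ and $g$ are multiplied by the same positive constant. So in (3.4) we may use the unnormalized density $1_d\,dQ/dP$ for $R$. Then $\|f-\tilde f\|=Q(b'd')$ and $\|g-\tilde g\|=Q(bd')$, which gives (4.1).

The first term is optimal by (2.3), with $Q(a|b)$ small. For the second, take $d'\subseteq b$. Any selection for $(R,b)$ sends $Q$-almost all of $b'$ into $d$. By (2.1), any selection for $(Q,b)$ sends a part of $b'$ of measure $Q(b')Q(d'|b)$ into $d'$. □

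Next, let $\Theta$ be an expression built from variables by boolean operations and conditioning. Let $\ell$ count its occurrences of variables and conditioning strokes, and let $k$ be its depth of conditioning. Write $\Theta_Q(\mathbf a)$ for the event obtained by substituting $\mathbf a=(a_1,\dots,a_n)$ and using the conditional of $Q$.

### Theorem 4.2

*Use the selections of Theorem 2.1. Suppose every antecedent in $\Theta_Q(\mathbf a)$ has $Q$-probability at least $\theta\in(0,1]$, and every antecedent in $\Theta_R(\mathbf c)$ has positive $R$-probability. If $K\|Q-R\|\le\varepsilon$ and $Q(a_i+c_i)\le\varepsilon$ for all $i$, then*

$$Q\big(\Theta_Q(\mathbf a)+\Theta_R(\mathbf c)\big)\le\ell\,(2/\theta)^k\,\varepsilon. \tag{4.2}$$

**Proof.** The events $(a|b)_Q$ and $(d|c)_R$ can differ only where the selections differ or where $r_{Q,b}\in a+d$. By (2.4),

$$Q\big((a|b)_Q+(d|c)_R\big)\le\frac{Q(a+d)+2Q(b+c)+K\|Q-R\|}{Q(b)}.$$

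Errors at most add under boolean operations. Induction on $\Theta$ gives (4.2). □

This bears directly on Lewis' objection. Let two observers have atomless priors $Q\ll R$. Let both learn the true cell in each of a refining sequence of finite partitions which generates the Borel sets. By the theorem of Blackwell and Dubins [17], their posteriors satisfy $\|Q_n-R_n\|\to0$, $Q$-almost surely.

Fix $\Theta$ and $\theta$. By (4.2), the $Q_n$-probability that their two readings of $\Theta$ differ in truth value tends to zero, uniformly over substitutions meeting the conditions on antecedents. As their opinions merge, so do the propositions which they express.

Finally, we return to the measure-free setting of [1]. Let $M$ be any nonempty standard Borel space, possibly finite. Put $X=M^{\mathbb N}\times(0,1)^{\mathbb N}$, and extend each probability $p$ on $M$ to $P_p=p^{\mathbb N}\times\mathrm{Leb}^{\mathbb N}$. Identify the Borel sets of $M$ with events depending on the first coordinate $x_0$, and call these *ordinary*.

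### Theorem 4.3

*There are Borel maps $r_b:X\to b$, for all nonempty events $b$, which fix the points of $b$, do not depend on $p$, and have the following properties for every $p$.*

*(i) For antecedents of positive probability, they are selections for $P_p$ and satisfy (2.4) and (2.5) with $Q=R=P_p$.*

*(ii) There are independent variables $x_0,y_1,y_2,\dots$ of law $p$ such that, for ordinary $a,b$ with $p(b)>0$, the event $(a|b)=r_b^{-1}(a)$ almost surely says that the first of them to lie in $b$ lies in $a$. Thus the product space conditional of [4], [8] is recovered.*

*(iii) For ordinary $a_1,\dots,a_n$, the probability of an expression $\Theta(\mathbf a)$ whose antecedents have positive probability depends only on the joint law $\pi$ of the $a_i$. If the antecedents have probability at least $\theta$ under $\pi$ and positive probability under $\tilde\pi$, the two values differ by at most $\ell(2/\theta)^k\|\pi-\tilde\pi\|$.*

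**Proof.** Regroup the coordinates as $x=(x_0;(t_j,u_j)_{j\ge1})$, with $t_j\in X$ and $u_j\in(0,1)$. Fix a Borel bijection $\Lambda:(0,\infty)\to(0,\infty)^2$ preserving Lebesgue measure, and put $(s_j,v_j)=\Lambda(-\log(u_1\cdots u_j))$.

Under $P_p$, the points $(s_j,t_j,v_j)$ form a Poisson process $\omega$ as in Section 3, with $(S,\nu)=(X,P_p)$, independent of $x_0$. Outside a set which is null for every $p$, the map $x\mapsto(x_0,\omega)$ is a Borel injection into $M\times\mathbf N$. Let $f_{x_0}(\omega)$ indicate the image of $b'$, which is a Borel set [16, Theorem 15.1].

For $x\notin b$, let $r_{p,b}(x)$ be the mark of $Z_{f_{x_0},1_b}(\omega)$, or a fixed point of $b$ if this is undefined. Let $r_{p,b}$ fix the points of $b$. The law of $\omega$ depends measurably on $p$, so $r_{p,b}(x)$ is Borel in $(p,x)$. Limits of empirical measures provide a Borel map $\hat p(x)$ with $P_p(\hat p=p)=1$ for every $p$. Set $r_b(x)=r_{\hat p(x),b}(x)$.

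(i) Under $P_p$ we have $r_b=r_{p,b}$ almost surely. The proof of Theorem 2.1 applies, with integration over $x_0$ in place of summation over $\alpha$.

(ii) For ordinary $b$ and $x_0\notin b$, we have $f_{x_0}=1$ almost surely, and by (3.4) we may replace it by 1. A point is then admissible exactly when $t\in b$ and $v<1$. List the points of height below 1 in order of time, and let $y_1,y_2,\dots$ be the first coordinates of their marks.

(iii) A Borel map $\kappa:M\to M_1$ acts on all the $M$-coordinates, and hence on marks and on $\omega$. It carries the measures built from $p$ to those built from the image of $p$. If $b=\kappa^{-1}(b_1)$, the integrals (3.2) for $b$ and $b_1$ agree at corresponding points. So corresponding points are admissible, and $\kappa\circ r_b=r_{b_1}\circ\kappa$ almost surely when $P_p(b)>0$.

By (i), null changes in the arguments cause only null changes in a conditional. By induction, $\kappa^{-1}$ commutes with $\Theta$ up to null sets. Taking $\kappa=(1_{a_1},\dots,1_{a_n})$ proves the first assertion.

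For the second, take $M=\{0,1\}^n\times\{0,1\}^n$, and let $p$ couple $\pi$ and $\tilde\pi$ with disagreement probability $\|\pi-\tilde\pi\|/2$. The proof of Theorem 4.2 uses only (2.4), so it applies with $Q=R=P_p$. □

There is no conflict with Lewis' theorem here, since the class of measures $P_p$ is not closed under conditioning. When updating is allowed, the conditional must move, and Theorem 4.1 gives the optimal bound on how far.

## REFERENCES

[1] I.R. Goodman, A measure-free approach to conditioning, *Proc. Third Workshop on Uncertainty in Artificial Intelligence*, 1987.

[2] D. Lewis, Probabilities of conditionals and conditional probabilities, *Philosophical Review* 85 (1976), 297–315.

[3] R. Stalnaker, Letter to van Fraassen, in W. Harper and C. Hooker (eds.), *Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science*, Vol. I, Reidel, 1976.

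[4] B.C. van Fraassen, Probabilities of conditionals, in the same volume as [3].

[5] A. Bacon, Stalnaker's thesis in context, *Review of Symbolic Logic* 8 (2015), 131–163.

[6] F. Dambreville, Extension of Boolean algebra by a Bayesian operator; application to the definition of a Deterministic Bayesian Logic, arXiv:1109.6402.

[7] N. Hall, Back in the CCCP, in E. Eells and B. Skyrms (eds.), *Probability and Conditionals*, Cambridge University Press, 1994.

[8] I.R. Goodman and H.T. Nguyen, Mathematical foundations of conditionals and their probabilistic assignments, *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems* 3 (1995), 247–339.

[9] C. Dorr and M. Mandelkern, Sequence and consequence, arXiv:2411.16994.

[10] O. Angel and Y. Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632 (version of March 2019).

[11] F. Papangelou, Integrability of expected increments of point processes and a related random change of scale, *Trans. Amer. Math. Soc.* 165 (1972), 483–506.

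[12] A.E. Holroyd and Y. Peres, Extra heads and invariant allocations, *Annals of Probability* 33 (2005), 31–52.

[13] A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein, Memoryless worker-task assignment with polylogarithmic switching cost, arXiv:2008.10709.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[15] I. Aharoni and J. Lindenstrauss, Uniform equivalence between Banach spaces, *Bull. Amer. Math. Soc.* 84 (1978), 281–283.

[16] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] D. Blackwell and L. Dubins, Merging of opinions with increasing information, *Annals of Mathematical Statistics* 33 (1962), 882–886.
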